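# Exact Second Derivatives in Origin-Based Traffic Assignment Need Nearly Quadratic Time Under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Origin-based assignment algorithms scale their flow shifts by the diagonal of the Hessian with respect to approach proportions. On a network with $m$ links the gradient takes $O(m)$ operations, while direct evaluation of the diagonal takes $O(m^2)$. Bar-Gera (2002) left open whether the diagonal can be computed efficiently. We prove that, under the Strong Exponential Time Hypothesis (SETH), it cannot be computed in time $O(m^{2-\delta})$ for any $\delta>0$, either exactly or to a sufficiently small inverse-polynomial error. This holds even for the sum of the diagonal, at the equilibrium of a bounded-degree, single-origin network in which every link has cost $1+f$. With many origins the exponent rises to three. The proof counts the solutions of a formula in $n$ variables through the return probabilities of a walk on about $2^{n/2}$ states. Under SETH, the same construction gives nearly quadratic lower bounds for counting directed cycles of large fixed length, and for computing spanning tree counts, effective resistances, and toll sensitivities to high accuracy. The hard networks are not planar.

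## Introduction

Origin-based methods for traffic equilibrium owe much of their speed to acyclicity. When the flow from an origin is confined to an acyclic subnetwork, its link flows, average costs, and gradient can each be found by visiting the nodes once in topological order. To decide how much flow to shift, these methods divide the gradient by a second derivative, and here the single pass breaks down.

Bar-Gera (2002, Equation (29)) derived the exact diagonal of the Hessian. He reported that he knew no efficient way to evaluate it, and used a recursive estimate instead. Bertsekas et al. (1984) had met the same obstacle in communication networks. Direct evaluation takes one pass for each diagonal element, or $O(m^2)$ operations per origin.

We show that this exponent is optimal unless SETH, a standard hypothesis on the difficulty of satisfiability, is false. The difficulty does not come from unusual cost functions or long numbers. In our single-origin examples all links are identical, the flow is at equilibrium, every merge is an even split, and the exact answers have $O(\log m)$ bits. On these same examples a linear system in the *full* Hessian can be solved to high accuracy in nearly linear time.

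Bar-Gera's expression contains the trace of a product of sparse matrices, and the core of the proof is a lower bound for such traces. It therefore applies well beyond traffic assignment. Under SETH, the cheap gradient principle of automatic differentiation has no counterpart for the trace of the Hessian, and determinants of sparse graph Laplacians need nearly quadratic time at high accuracy. To our knowledge, no nearly quadratic bound under SETH was known for any of these problems.

Section 1 states the problem and §2 reviews earlier work. The argument is outlined in §3, its combinatorial core is proved in §4, and the lower bounds follow in §5. Section 6 describes what can still be computed quickly, and §7 concludes.

## 1. Definitions and Problem Statement

Consider a directed network with node set $N$, link set $A$, and $m=|A|$. Link $a$ has tail $a_t$, head $a_h$, and a positive, nondecreasing, differentiable cost $t_a$, whose derivative at the current flow is $t'_a$. User equilibria are the feasible flows that minimize
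$$T=\sum_{a\in A}\int_0^{f_a}t_a(x)\,dx .$$

Suppose first that there is one origin $p$, with demand $d_j$ to node $j$. We identify the network with its *bush*, an acyclic subnetwork in which every node can be reached from $p$. Adding links that return to $p$ would make our examples strongly connected without affecting the results.

The variables are *approach proportions* $\alpha_a\ge0$, which sum to one over the links entering each node $j\ne p$. They determine node flows $g_j$ and link flows $f_a$ by
$$g_j=d_j+\sum_{a:\,a_t=j}f_a,\qquad f_a=\alpha_a\,g_{a_h}. \tag{1}$$
The average costs to a node and through an approach are given by
$$\sigma_p=0,\qquad \mu_a=t_a+\sigma_{a_t},\qquad \sigma_j=\sum_{a:\,a_h=j}\alpha_a\mu_a. \tag{2}$$

The proportions also define a *backward walk*. At node $j$ it selects an entering link $a$ with probability $\alpha_a$ and moves to $a_t$, stopping at $p$. Let $\psi_a(a')$ be the probability that a backward walk whose first link is $a$ traverses $a'$. In particular, $\psi_a(a)=1$. Induction in topological order gives
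$$\mu_a=\sum_{a'}\psi_a(a')\,t_{a'}. \tag{3}$$

At each node $j\ne p$ one approach $b$ is designated as basic. Let $a$ be another approach to $j$, and increase $\alpha_a$ at the expense of $\alpha_b$. The node flow $g_j$ is unaffected, and the link flows change linearly at the rate $g_j(\psi_a-\psi_b)$. Hence $\partial T/\partial\alpha_a=g_j(\mu_a-\mu_b)$, and
$$D_a:=\frac{\partial^2T}{\partial\alpha_a^2}=g_j^2\sum_{a'}t'_{a'}\bigl(\psi_a(a')-\psi_b(a')\bigr)^2. \tag{4}$$
This is Equation (28) of Bar-Gera (2002). His Equation (29) omits terms that vanish upstream of the last common node.

The problem is to compute $D_a$ for all nonbasic approaches. Our lower bounds apply already to the trace of the Hessian,
$$\Lambda=\sum_{a\ \text{nonbasic}}D_a .$$
Since $D_a\ge0$, a bound on the relative errors of all the $D_a$ is also a bound on the relative error of $\Lambda$.

With a set $N_o$ of origins, each origin has its own bush, proportions, and node flows, and costs depend on total link flows. Formula (4) holds for each origin, and $\Lambda$ denotes the sum over all origins. Each vector $\psi_a$ takes one descending pass, so direct evaluation takes $O(|N_o|\,m^2)$ operations.

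The following observation will be used to turn flows into equilibria.

**Lemma 1.** *Suppose that the whole network is acyclic, with topological order $o$. Let a feasible flow have total link flows $f_a\le\bar f$. Then this flow is an equilibrium for the positive costs*
$$t_a(x)=(\bar f+1)\bigl(o(a_h)-o(a_t)\bigr)-f_a+x .$$

**Proof.** At the given flow, every route from $i$ to $j$ costs $(\bar f+1)(o(j)-o(i))$. □

Lower bounds refer to a random access machine with words of logarithmic length. Algorithms may be randomized and may fail with probability $1/3$. Each reduction makes a constant number of calls, so repetition and taking medians keep its total failure probability below $1/3$.

A $k$-CNF formula is a conjunction of clauses, each a disjunction of at most $k$ Boolean variables or their negations. We use the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

**SETH.** *For every $\eta>0$ there is a $k\ge3$ such that no algorithm decides the satisfiability of $k$-CNF formulas in $n$ variables in time $O(2^{(1-\eta)n})$.*

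## 2. Review of Related Work

Gallager (1977) used routing proportions on acyclic subnetworks as solution variables. Bertsekas et al. (1984) added second-order scaling, based on recursive bounds for the second derivatives. Bar-Gera (2002) used a recursion with a correction at the last common node. Nie (2012) showed that this estimate can be negative, and recommended the upper bound of Bertsekas et al. Boyles et al. (2025, §6.4) give a recent account of bush-based methods.

Similar recursions are used for neural networks (Becker and Le Cun 1988, Elsayed and Mahmood 2022). Martens et al. (2012) gave an unbiased randomized estimator of the Hessian diagonal of a computational graph. They also showed that computing it exactly in a constant number of passes would give a quadratic-time algorithm for matrix multiplication. In terms of the size $m$ of the graph, that argument cannot give an exponent above $1.19$. Epperly et al. (2026) survey randomized estimation of traces and diagonals.

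Musco et al. (2018) obtained lower bounds for determinants and other spectral sums from triangle detection, and Dwaraknath et al. (2023) did so for effective resistances. Triangles can be detected in time $O(m^{1.41})$ (Alon et al. 1997), which limits what such reductions can show for sparse inputs.

For directed cycles of fixed length, reductions from clique problems and from maximum satisfiability give exponents below $1.6$ against unrestricted algorithms (Lincoln et al. 2018, Lincoln and Vyas 2020). Nearly quadratic hardness of cycle *detection* has been adopted as a separate hypothesis (Ancona et al. 2019). Theorem 3 below derives the *counting* version from SETH. It does not settle detection.

Counting the nodes reachable from each node needs nearly quadratic time under SETH (Borassi 2016). Reductions of that kind send all routes through a few intermediate nodes. The corresponding matrix of walk probabilities then has low rank, and sums of squares such as (4) are easy to compute. A different construction is needed here.

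Ours combines two known ideas. The first is to force several numbers to agree by using strict convexity. It is due to Behrend (1946), and Abboud et al. (2019) used it to reduce satisfiability to Subset Sum. The second is that the $q^2$ shift-and-phase operators in dimension $q$ are orthogonal under the trace (Schwinger 1960), the fact behind superdense coding (Bennett and Wiesner 1992). We use a permutation version of this fact. Its registers have arbitrary initial contents, as in catalytic computation (Buhrman et al. 2014). The new step is to combine these ideas so that a trace halves the memory needed to count satisfying assignments.

## 3. Overview of the Reduction

Consider a layered network whose backward walk moves from state $s$ to state $s'$ with probability $M(s,s')$. Give a destination two approaches. One starts the walk at $s$, and the other bypasses the layers and reaches state $s$ at the far end. The squared difference in (4) then contains the term $-2M(s,s)$. Summed over destinations, these terms give the trace of $M$.

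It is easy to make such a trace count satisfying assignments if the state holds all $n$ variables. That takes $2^n$ states and gives only a linear lower bound. For a quadratic bound, the state may hold only about $n/2$ bits.

Our walk stores no assignment. It divides the variables into blocks and guesses the value of a block afresh whenever it is needed. The guesses are consistent if certain sums, and one combination of squares, vanish. Storing all these sums would again take $n$ bits, so we divide them into two halves.

The sums in the first half are added to registers. A walk returns to its initial state only if they vanish.

The sums in the second half are never stored. Their terms are multiplied by the contents of *the same registers* and added to one short fingerprint. A trace runs over all initial register contents. Unless these sums vanish, two particular changes in the fingerprint therefore occur equally often. Subtracting two traces removes all inconsistent guesses exactly.

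## 4. Reformulation of Satisfiability

Fix $0<\delta<1$ and $k\ge3$. Constants in $O(\cdot)$ may depend on both. Let $F$ be a $k$-CNF formula in $n$ variables, without repeated clauses, and let $\#F$ be its number of satisfying assignments. Put
$$B=\left\lceil \frac{8(3k+2)}{\delta}\right\rceil,\qquad \lambda=\binom{B-1}{k-1}.$$

After adding a constant number of unused variables, we may assume that $n=2Br$ with $r$ divisible by three. Put $R=2^r$. Divide the variables into $B$ blocks of size $2r$, and regard an assignment to a block as a pair $(x,y)\in\{0,\dots,R-1\}^2$.

Attach each clause to one set $I$ of $k$ blocks that contains its variables. Every block lies in exactly $\lambda$ sets of $k$ blocks.

Let $q$ and $Q$ be the smallest powers of two with $q\ge\lambda R$ and $Q\ge2\lambda BR^2$. Define
$$\Omega=\mathbb Z_q^B\times\mathbb Z_q\times\mathbb Z_Q ,$$
and write its elements as $\omega=(z_1,\dots,z_B,c,e)$. With $w=2kr$, we have $|\Omega|\,2^{3w}=O(R^{B+3+6k})$. Therefore
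$$|\Omega|\ge2^{n/2},\qquad |\Omega|\,2^{3w}=O\bigl(2^{(1/2+\delta/8)n}\bigr). \tag{5}$$

Let $S$ be the permutation of $\Omega$ that adds $q/2$ to $c$. It is an involution without fixed points. For a block $\beta$, let $W_\beta(x,y)$ be the permutation
$$(z_\beta,\ c)\longmapsto(z_\beta+x,\ c+y\,z_\beta),$$
which leaves the other coordinates unchanged. Permutations $W_\beta$ and $W_{\beta'}$ commute when $\beta\ne\beta'$.

We now define $J=\binom Bk+B$ stages. In each stage a *choice* selects a permutation of $\Omega$.

* **Test stages.** These come first, one for each set $I$ of $k$ blocks. A choice consists of a pair $(x^I_\beta,y^I_\beta)$ for each $\beta\in I$. Let $v_I=1$ if these values violate a clause attached to $I$, and let $v_I=0$ otherwise. The stage applies $W_\beta(x^I_\beta,y^I_\beta)$ for each $\beta\in I$, and adds $v_I+\sum_{\beta\in I}\bigl((x^I_\beta)^2+(y^I_\beta)^2\bigr)$ to $e$.

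* **Closing stages.** There is one for each block $\beta$. A choice is a pair $(x_\beta,y_\beta)$. The stage applies $W_\beta(x_\beta,y_\beta)^{-\lambda}$ and subtracts $\lambda(x_\beta^2+y_\beta^2)$ from $e$.

A choice in stage $j$ is a string $u_j$ of $w_j$ bits, where $w_j=w$ in a test stage and $w_j=2r$ in a closing stage. Denote the selected permutation by $\pi_{j,u_j}$. For a sequence $u=(u_1,\dots,u_J)$, put $\pi_u=\pi_{J,u_J}\circ\dots\circ\pi_{1,u_1}$.

The *balance* of a permutation $\pi$ of $\Omega$ is
$$\operatorname{bal}(\pi)=\#\{\omega:\pi\omega=\omega\}-\#\{\omega:\pi\omega=S\omega\}.$$

**Lemma 2.** $\displaystyle\sum_u\operatorname{bal}(\pi_u)=|\Omega|\cdot\#F$.

**Proof.** Consider maps of the form
$$(z,c,e)\longmapsto(z+X,\ c+Y\cdot z+\theta,\ e+E). \tag{6}$$
The map with parameters $(X,Y,\theta,E)$, followed by the map with parameters $(X',Y',\theta',E')$, is the map with parameters
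$$(X+X',\ Y+Y',\ \theta+\theta'+Y'\cdot X,\ E+E').$$
Thus $X$, $Y$, and $E$ add under composition and change sign under inversion. It follows that $\pi_u$ has the form (6), where $\theta$ depends only on $u$ and
$$X_\beta=\sum_{I\ni\beta}x^I_\beta-\lambda x_\beta,\qquad Y_\beta=\sum_{I\ni\beta}y^I_\beta-\lambda y_\beta,$$
$$E=\sum_Iv_I+\sum_\beta\Bigl[\sum_{I\ni\beta}\bigl((x^I_\beta)^2+(y^I_\beta)^2\bigr)-\lambda\bigl(x_\beta^2+y_\beta^2\bigr)\Bigr].$$

As integers, $|X_\beta|$ and $|Y_\beta|$ are at most $\lambda(R-1)<q$. Also
$$|E|\le\lambda B+2\lambda B(R-1)^2<Q.$$
Each of these numbers therefore vanishes modulo its modulus only if it is zero.

*Case 1: $X\ne0$ or $E\ne0$.* The map $\pi_u$ changes $z$ or $e$ at every point, while $S$ changes neither. Both counts in the balance are zero.

*Case 2: $X=0$, $E=0$, and $Y\ne0$.* The image of the homomorphism $z\mapsto Y\cdot z$ is a nonzero subgroup of $\mathbb Z_q$. Since $q$ is a power of two, this subgroup contains $q/2$. Choose $z^*$ with $Y\cdot z^*=q/2$. Translation by $z^*$ is a bijection from the solutions of $Y\cdot z+\theta=0$ to those of $Y\cdot z+\theta=q/2$. The two counts are equal, and the balance is zero.

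*Case 3: $X=Y=0$ and $E=0$.* From $X_\beta=0$ we obtain
$$\sum_{I\ni\beta}(x^I_\beta)^2-\lambda x_\beta^2=\sum_{I\ni\beta}(x^I_\beta-x_\beta)^2,$$
and the same identity holds for $y$. Consequently
$$0=E=\sum_Iv_I+\sum_\beta\sum_{I\ni\beta}\bigl[(x^I_\beta-x_\beta)^2+(y^I_\beta-y_\beta)^2\bigr].$$
All terms are nonnegative, so all vanish. Every test choice agrees with the assignment given by the closing choices, and that assignment satisfies $F$. For each block, the permutation $W_\beta(x_\beta,y_\beta)$ is then applied $\lambda$ times and undone $\lambda$ times. Since different blocks commute and $E=0$, the map $\pi_u$ is the identity. Its balance is $|\Omega|$.

Conversely, each satisfying assignment gives exactly one sequence in Case 3. □

We next replace the choices by coin tosses, which will give a network of bounded degree. Append $w$ scratch bits to the state, and let $\Sigma=\Omega\times\{0,1\}^w$. The involution $S$ leaves the scratch bits unchanged.

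Stage $j$ is carried out in $w_j$ steps. Its $i$th step flips scratch bit $i$ with probability $1/2$. Its last step, after the possible flip, also applies $\pi_{j,u_j}$ to $\omega$, where $u_j$ consists of the first $w_j$ scratch bits.

The total number of steps is $\ell=\sum_jw_j=O(n)$, a multiple of three. Step $l$ applies one of two permutations $P_l^0,P_l^1$ of $\Sigma$ with equal probability. For every $s$, the states $P_l^0s$ and $P_l^1s$ differ in a scratch bit. Let $M(s,s')$ be the probability that the $\ell$ steps lead from $s$ to $s'$.

**Lemma 3.** $\displaystyle\sum_{s\in\Sigma}\bigl[M(s,s)-M(s,Ss)\bigr]=2^{-\ell}\,|\Omega|\cdot\#F$.

**Proof.** From any initial state, each sequence $u$ occurs with probability $2^{-\ell}$. The first stage sets all $w$ scratch bits to $u_1$, and stage $j$ sets the first $w_j$ of them to $u_j$. The final scratch string is therefore a function of $u$ alone. For each $u$, exactly one initial scratch string equals the final one. The sum is thus $2^{-\ell}\sum_u\operatorname{bal}(\pi_u)$, and Lemma 2 applies. □

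## 5. The Lower Bounds

For $\gamma\in\{0,1\}$ we construct a network $G^\gamma(F)$. It has nodes $(l,s)$ for $0\le l\le\ell$ and $s\in\Sigma$. It also has one destination for each $s\in\Sigma$, with demand four. There are four kinds of links.

1. **Tree links.** A complete binary tree leads from the origin to the leaves $(\ell,s)$. The leaves $(\ell,s)$ and $(\ell,Ss)$ are siblings. This is possible because $|\Sigma|$ is a power of two and $S$ pairs the states.
2. **Mixing links.** For $1\le l\le\ell$, node $(l-1,s)$ is entered from $(l,P^0_ls)$ and from $(l,P^1_ls)$.
3. **Exit links.** One link leads from $(0,s)$ to destination $s$.
4. **Bypass links.** A separate path of $2\ell/3+1$ links leads from $(\ell,S^\gamma s)$ to destination $s$.

Every link has cost $t(f)=1+f$. The two networks differ only in where the bypasses start.

Both networks are acyclic and have $m=O(n|\Sigma|)$ links. At most two links enter any node, and at most three leave it. Every route has $O(n)=O(\log m)$ links. The networks can be constructed in time $m\,n^{O(1)}$.

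**Lemma 4.** *In $G^\gamma(F)$, the equilibrium approach proportions equal $1/2$ at every node with two entering links.*

**Proof.** Put flow one on each mixing link, and flow two on each exit and bypass link. On a tree link, put four times the number of leaves below it. Flow is conserved because $P^0_l$, $P^1_l$, and $S$ are permutations.

All paths from the origin to the leaves have the same cost. From a leaf, a route through the mixing links to a destination costs $2\ell+3$. A bypass costs $3(2\ell/3+1)=2\ell+3$ as well. The flow is therefore an equilibrium. Its link flows are unique because costs are strictly increasing, and its proportions are as stated. □

Let $\Lambda^\gamma$ be the value of $\Lambda$ at this equilibrium.

**Lemma 5.** $\Lambda^1-\Lambda^0=32\cdot2^{-\ell}\,|\Omega|\cdot\#F$.

**Proof.** At a node $(l,s)$, the node flow and the upstream network do not depend on $\gamma$. The contributions of these nodes cancel. The only other nodes with two entering links are the destinations.

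At destination $s$, let $a$ be the exit link and $b$ the last bypass link. The node flow is four and all slopes are one, so
$$D_a=16\sum_{a'}\bigl(\psi_a(a')-\psi_b(a')\bigr)^2.$$
The walk starting with $a$ reaches leaf $(\ell,s')$ with probability $M(s,s')$. The walk starting with $b$ reaches leaf $(\ell,S^\gamma s)$ with certainty.

Mixing and exit links are used only by the first walk, and bypass links only by the second. Their contributions do not depend on $\gamma$. Nor do those of the tree links that do not enter a leaf, since $(\ell,s)$ and $(\ell,Ss)$ have the same parent. The links entering the leaves contribute
$$16\sum_{s'}\bigl(M(s,s')-\mathbf 1[s'=S^\gamma s]\bigr)^2=16\Bigl(\sum_{s'}M(s,s')^2+1\Bigr)-32\,M(s,S^\gamma s).$$
The value for $\gamma=1$ minus the value for $\gamma=0$ is $32[M(s,s)-M(s,Ss)]$. Sum over $s$ and apply Lemma 3. □

**Theorem 1.** *Assume SETH. For every $\delta>0$ there is a constant $C$ such that no algorithm computes $\Lambda$ within relative error $m^{-C}$ in time $O(m^{2-\delta})$. This remains true under all of the following restrictions:*

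* *the network is acyclic and has one origin;*
* *at most two links enter and at most three links leave each node;*
* *every route has at most $C\log m$ links;*
* *every link has cost $1+f$;*
* *the given proportions are the equilibrium proportions, and each equals $1/2$ or $1$.*

**Proof.** We may assume that $\delta<1$. Take the value of $k$ that SETH provides for $\eta=\delta/5$. Given a $k$-CNF formula $F$, construct $G^0(F)$ and $G^1(F)$. They satisfy the restrictions when $C$ is large enough.

By Lemma 5, the difference $\Lambda^1-\Lambda^0$ is zero if $F$ is unsatisfiable and at least $32\cdot2^{-\ell}$ otherwise. It is therefore enough to know each value within additive error $2^{-\ell}$.

Node flows at merges are at most four, so (4) gives $\Lambda^\gamma\le16m^2$. Moreover, $\ell=O(n)$ and $m\ge2^{n/2}$. Hence $16m^{2-C}\le2^{-\ell}$ for a constant $C$ that depends only on $k$ and $\delta$.

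An algorithm as in the statement would thus decide satisfiability. By (5), the total time would be
$$n^{O(1)}\,2^{(1/2+\delta/8)(2-\delta)n}\le n^{O(1)}\,2^{(1-\delta/4)n}=O\bigl(2^{(1-\delta/5)n}\bigr),$$
contrary to the choice of $k$. □

In these networks each $D_a$ is an integer multiple of $4^{-\ell}$ and is at most $16m$. The exact answers have $O(\log m)$ bits, and direct evaluation finds them in time $O(m^2)$. Theorem 1 also excludes, under SETH, any method that attains relative error $\epsilon$ in time $m^{2-\delta}(\log(1/\epsilon))^{O(1)}$.

**Corollary 1.** *Assume SETH. For every $\delta>0$ there is a constant $C$ such that neither of the following can be computed within relative error $m^{-C}$ in time $O(m^{2-\delta})$:*

*(a) the trace of the Hessian, at a given point, of a polynomial specified by a program of $m$ additions, subtractions, and multiplications, even if all values in the program have $O(\log m)$ bits at that point;*

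*(b) the derivatives $V_j=\partial^2T/\partial d_j^2$ at fixed proportions, for all nodes of a bush with $m$ links.*

**Proof.** On the networks of Theorem 1, recursion (1) and the formula $T=\sum_a(f_a+f_a^2/2)$ give a program of length $O(m)$. At equilibrium its values have $O(\log m)$ bits. This proves (a).

For (b), on the same networks,
$$V_j=\Bigl\|\sum_{a:\,a_h=j}\alpha_a\psi_a\Bigr\|^2\le m,\qquad \|\psi_a\|^2=1+V_{a_t},$$
with $V_p=0$. At a merge $j$ with approaches $a$ and $b$, the parallelogram identity gives
$$D_a=g_j^2\,(4+2V_{a_t}+2V_{b_t}-4V_j).$$
For large enough $C$, estimates of the $V_j$ therefore determine $\Lambda$ within $2^{-\ell}$. □

The $V_j$ are the quantities that Bar-Gera's node recursion (his Equation (30)) estimates.

One might hope to share work among origins, since their bushes lie in the same network. In the worst case this does not help.

**Theorem 2.** *Assume SETH. For every $\delta>0$ there is a constant $C$ such that no algorithm computes $\Lambda$ within relative error $m^{-C}$ in time $O(m^{3-\delta})$ on networks with $m$ links and at most $m$ origins. This remains true at equilibria of acyclic networks with affine costs of slope one.*

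**Proof.** Assume that $\delta<1$, and take $k$ from SETH for $\eta=\delta/13$. After padding, a given $k$-CNF formula $F$ has $3n/2$ variables, with $n$ as in §4. Fix the first $n/2$ variables in all possible ways. This gives $2^{n/2}$ formulas $F_p$ in the same $n$ variables. An empty clause is treated as always violated.

The network $G^\gamma(F_p)$ depends on $p$ only through the indicators $v_I\in\{0,1\}$. As $p$ varies, each mixing link has at most two possible tails. The union of these networks, on their common node set, is therefore acyclic and has at most twice as many links as one of them.

For each $p$, add an origin with one link to the root of the tree. Give it the bush formed by this link and $G^\gamma(F_p)$, with the demands and flows of Lemma 4. Choose costs by Lemma 1, so that the combined flow is an equilibrium. The network has $m=O(n|\Sigma|)$ links.

Every backward walk of origin $p$ traverses its new link, so that link contributes nothing to (4). All slopes are still one. By Lemma 5, the two values of $\Lambda$ differ by
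$$32\cdot2^{-\ell}|\Omega|\sum_p\#F_p=32\cdot2^{-\ell}|\Omega|\cdot\#F.$$
Both values are at most $16m^3$, so relative error $m^{-C}$ decides satisfiability for a suitable constant $C$.

The input is constructed in time $m^2n^{O(1)}$. The total time would be $n^{O(1)}2^{(1/2+\delta/8)(3-\delta)n}$. Since
$$(1/2+\delta/8)(3-\delta)\,n\le(1-\delta/12)\cdot\frac{3n}{2},$$
this contradicts the choice of $k$. □

Lemma 2 also applies to problems that do not involve approach proportions. One of them is a basic question of sensitivity analysis: how strongly does the flow on each link respond to a toll on that link?

**Theorem 3.** *Assume SETH. For every $\delta>0$ there are constants $L$ and $C$ such that none of the following can be computed in time $O(m^{2-\delta})$, where $m$ is the number of links or edges:*

*(a) the number of directed cycles of length $L$ in a directed graph;*

*(b) the number of spanning trees of a connected, simple, unweighted graph, within relative error $m^{-C}$;*

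*(c) the effective resistances of all edges of such a graph, within relative error $m^{-C}$;*

*(d) for every link, the derivative of its equilibrium flow with respect to its own toll, within relative error $m^{-C}$. Here the network may be assumed acyclic, with one origin, affine costs of slope one, and a given equilibrium in which all link flows are positive.*

**Proof.** See the Appendix. □

## 6. What Can Be Computed Quickly

Three applications of known techniques show the limits of Theorem 1. They concern one origin, and time is measured in arithmetic operations.

First, moderate accuracy is cheap. The estimator below is the form taken here by the random projections of Spielman and Srivastava (2011) and Martens et al. (2012). It needs only the average cost routine that origin-based codes already contain.

**Proposition 1.** *Let $0<\epsilon,\eta<1$ and $K=\lceil8\epsilon^{-2}\ln(2m/\eta)\rceil$. Run recursion (2) $K$ times, each time replacing the link costs by independent normal variables with mean zero and variances $t'_a$. Let $\hat D_a$ be the average of $g_j^2(\mu_a-\mu_b)^2$ over these runs. With probability at least $1-\eta$, we have $|\hat D_a-D_a|\le\epsilon D_a$ for every nonbasic approach.*

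**Proof.** By (3) and (4), $g_j(\mu_a-\mu_b)$ is normal with mean zero and variance $D_a$. If $D_a=0$, the estimate is exact. Otherwise $K\hat D_a/D_a$ is chi-square with $K$ degrees of freedom. It differs from $K$ by more than $\epsilon K$ with probability at most $2e^{-K\epsilon^2/8}$. Take a union bound over the approaches. □

Thus the inverse-polynomial error in Theorem 1 cannot be replaced by a constant error, or by $m^{-o(1)}$.

Second, small separators help.

**Proposition 2.** *If the bush is planar and has bounded degree, and all $t'_a>0$, then all $D_a$ can be computed exactly in $O(m^{3/2})$ operations.*

**Proof.** Under the random costs of Proposition 1, recursion (2) reads $(I-P)\sigma=\xi$ on the nodes other than $p$. Here $P$ holds the approach proportions. The $\xi_j$ are independent, with positive variances $\sum_{a:\,a_h=j}\alpha_a^2t'_a$. Let $U$ be the diagonal matrix of these variances. The covariance matrix $Z$ of $\sigma$ satisfies
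$$Z^{-1}=(I-P)^\top U^{-1}(I-P).$$
Taking entries indexed by $p$ to be zero, we have
$$D_a=g_j^2\,\bigl(t'_a+t'_b+Z_{a_ta_t}+Z_{b_tb_t}-2Z_{a_tb_t}\bigr).$$

The structural pattern of $Z^{-1}$ joins two nodes when they are the ends of a link, or the tails of two links with a common head. Together with the diagonal, it contains all the required entries.

Every node set $X$ has a balanced separator of size $O(\sqrt{|X|})$ in this pattern. To obtain one, apply the weighted planar separator theorem (Lipton and Tarjan 1979) to the subnetwork induced by $X$ and its immediate successors, with unit weight on $X$. Then add the immediate predecessors of the separator.

Nested dissection therefore factors $Z^{-1}$ in $O(m^{3/2})$ operations (Lipton et al. 1979). The entries of $Z$ on the pattern of the factors are obtained within the same bound (Erisman and Tinney 1975). □

Third, solving a system in the whole Hessian is cheap. Let $\Gamma$ be the Jacobian of the link flows with respect to the nonbasic proportions, and let $H=\Gamma^\top\operatorname{diag}(t')\,\Gamma$. The diagonal of $H$ consists of the $D_a$.

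At an equilibrium with positive link flows, $H$ is the Hessian of $T$. Indeed, the equilibrium costs are then differences of node potentials, so their inner product with $f(\alpha)$ is constant in $\alpha$. The term of the Hessian that involves second derivatives of $f$ therefore vanishes.

**Proposition 3.** *If all $f_a$ and $t'_a$ are positive, a system $Hx=y$ can be solved with one graph Laplacian system and $O(m)$ further operations.*

**Proof.** For a link vector $h$ and a nonbasic approach $a$ to node $j$, define
$$(\Gamma^-h)_a=\frac1{g_j}\Bigl(h_a-\alpha_a\sum_{a':\,a'_h=j}h_{a'}\Bigr).$$
Differentiating $\alpha_a=f_a/g_j$ shows that $\Gamma^-\Gamma=I$. The columns of $\Gamma$ are thus $m-|N|+1$ independent signed circulations, and they span all circulations.

Let $h$ minimize $\frac12\sum_at'_ah_a^2-y^\top\Gamma^-h$ over circulations. Substituting $h=\Gamma x$ shows that $x=\Gamma^-h$ solves $Hx=y$. The multipliers of the conservation constraints satisfy a Laplacian system with conductances $1/t'_a$. Both $\Gamma^-$ and its transpose can be applied in $O(m)$ operations. □

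Laplacian systems can be solved to relative error $\epsilon$ in the energy norm in expected time $m(\log m)^{O(1)}\log(1/\epsilon)$ (Spielman and Teng 2014).

## 7. Conclusions and Future Research

Under SETH, the worst-case exponent for exact origin-based second derivatives is two for one origin and three for many origins. No refinement of the recursive estimates in current use can make them exact on all networks while keeping nearly linear running time. The same obstruction applies to Hessian traces of programs, spanning tree counts, effective resistances, and toll sensitivities at high accuracy.

These are conditional, worst-case results. They do not bound the time needed to find an equilibrium, and the hard networks do not resemble road networks. For scaling flow shifts, Proposition 1 gives nonnegative estimates with a guaranteed relative error. Its effect on convergence in practice has not been tested.

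Several questions remain. The constant $C$ depends on $\delta$, and the best dependence of running time on accuracy is not determined. We do not know whether nearly linear time is possible on planar bushes. Finally, Lemma 2 relies on cancellation between two counts. A construction without cancellation could extend the bound from counting cycles to detecting them.

## Appendix

**Proof of Theorem 3.** Assume that $\delta<1$, take $k$ as in Theorem 1, and use the construction of §4. For each part we decide satisfiability with a constant number of instances. Each has between $2^{n/2}$ and $O(|\Omega|2^{3w})$ links or edges, and can be constructed in time $n^{O(1)}$ per link. By (5), the running time calculation of Theorem 1 then gives the contradiction.

*(a) Cycles.* For $\gamma\in\{0,1\}$, create nodes $(j,\omega)$ for $0\le j<J$, and nodes $(j,\omega,u_j)$ for $1\le j\le J$. Add the links
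$$(j-1,\omega)\to(j,\omega,u_j)\to(j,\pi_{j,u_j}\omega).$$
When $j=J$, replace the last node by $(0,S^\gamma\pi_{J,u_J}\omega)$.

This graph has $L=2J$ layers arranged in a ring. Its directed $L$-cycles correspond to the pairs $(\omega,u)$ with $\pi_u\omega=S^\gamma\omega$. By Lemma 2, the two cycle counts differ by $|\Omega|\cdot\#F$. This proves (a).

For later use, the graph has $\nu=O(|\Omega|2^w)$ nodes, and its total degrees are at most $\Delta=2^{w+1}$.

*Reduction to traces.* Ignore directions, and divide the edges into $L$ classes according to the layers they join. For a set $\mathcal C$ of classes, let $A_{\mathcal C}$ be the adjacency matrix of those edges on all $\nu$ nodes.

A closed walk of length $L$ that uses every class goes around the ring exactly once. Each directed $L$-cycle gives $2L$ such walks. By inclusion and exclusion, the number of directed $L$-cycles is
$$\frac1{2L}\sum_{\mathcal C}(-1)^{L-|\mathcal C|}\operatorname{tr}\bigl(A_{\mathcal C}^L\bigr).$$
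It suffices to compute these $2^L$ traces. Fix $\mathcal C$.

*(b) and (c) Spanning trees and resistances.* For an integer $K>\Delta$, add a root $p$ to the graph of $A_{\mathcal C}$. Join each original node $v$ to $p$ by one edge and by $2(K-1-\deg v)$ separate paths of length two, where $\deg v$ is its degree in $A_{\mathcal C}$. The resulting graph $G_K$ is simple and connected, and it has $O(\nu K)$ edges.

Delete the row and column of $p$ from its Laplacian, and eliminate the midpoints of the new paths. Each midpoint contributes a pivot of two, and each path acts as a conductance of $1/2$. The remaining matrix is $KI-A_{\mathcal C}$.

By the matrix-tree theorem, the number of spanning trees of $G_K$ is a known power of two times $\det(KI-A_{\mathcal C})$. The effective resistance of the edge $\{p,v\}$ is the $v$th diagonal entry of $(KI-A_{\mathcal C})^{-1}$.

With $x=1/K$, an algorithm for (b) or for (c) therefore evaluates, respectively,
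$$\nu\ln K-\ln\det(KI-A_{\mathcal C})=\sum_{j\ge1}\frac{\operatorname{tr}(A_{\mathcal C}^j)}{j}\,x^j$$
or
$$K\operatorname{tr}\bigl((KI-A_{\mathcal C})^{-1}\bigr)=\sum_{j\ge0}\operatorname{tr}(A_{\mathcal C}^j)\,x^j,$$
with additive error $O(\nu K2^{-Cn/2})$. Write either series as $\sum_jc_jx^j$. Then $|c_j|\le\nu\Delta^j$, and $Lc_L$ is an integer.

Let $d=2L+B$, and evaluate the series at $K=i\Delta^2$ for $i=1,\dots,d$. These graphs have $O(|\Omega|2^{3w})$ edges. The $i$th exact value differs from
$$\sum_{j=0}^{d-1}\bigl(c_j\Delta^{-2j}\bigr)\,i^{-j}$$
by at most $2\nu\Delta^{-d}$. The Vandermonde matrix $(i^{-j})$ is invertible and depends only on the constant $d$. Solving this system gives $c_L$ with error
$$O\bigl(\nu\Delta^{-B}+\nu\Delta^{2L+2}\,2^{-Cn/2}\bigr).$$

The first term tends to zero, because $\nu=O(2^n)$ and $\Delta^B\ge2^{kn}$. The second tends to zero when $C$ is a sufficiently large constant. For large $n$, rounding $Lc_L$ recovers $\operatorname{tr}(A_{\mathcal C}^L)$ exactly. This proves (b) and (c).

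*(d) Toll sensitivities.* Order the nodes of $G_K$ with $p$ first, and direct every edge forward. Every other node is then entered by a link from $p$. For each link $[i,j]$, create one unit of demand to $j$. Send it along $[p,i,j]$, or along $[p,j]$ if $i=p$. Every link has positive flow. Lemma 1 gives costs of slope one for which this flow $f$ is the equilibrium.

Let $\Pi$ be the orthogonal projection onto signed circulations. For a small toll vector $\tau$, the flow $f-\Pi\tau$ is positive and feasible. Its link costs, including tolls, are $t(f)+(I-\Pi)\tau$. Both terms are differences of node potentials, so this flow is the new equilibrium.

The diagonal entry $(I-\Pi)_{aa}$ is the effective resistance $R_a$ of the edge underlying $a$. Hence
$$\frac{\partial f_a}{\partial\tau_a}=-\Pi_{aa}=R_a-1.$$
This number lies in $[-1,0]$. An algorithm for (d) therefore gives every $R_a$ within additive error $m^{-C}$, which is all that the proof of (c) uses. □
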